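# Perturbation of invariant subspaces near ill-posedness: a sharp cubic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ matrix with $\|A\|\le1$, and let $\mathcal X_1$ be the invariant subspace belonging to a group of $r$ eigenvalues. Suppose we know only that the $\epsilon$-pseudospectrum does not connect this group to the other eigenvalues, so that the eigengap survives all perturbations of norm less than $\epsilon$. With $m=\min\{r,n-r\}$, we prove that the condition number $1/\mathrm{sep}$ of $\mathcal X_1$ is at most $4\epsilon^{-2}\min\{\sqrt m,\epsilon^{-1}\}$. This order is attained whenever $\epsilon$ is below an absolute constant and $m\ge2\log_2(1/\epsilon)$. In the same range we determine, up to absolute constants, the largest norm of the spectral projector and the largest $\sin\Theta$ distance under perturbations of any given norm up to $\epsilon/2$. No eigenvector condition number enters. In particular, the best dimension-free lower bound for Stewart's $\mathrm{sep}$ in terms of the pseudospectral separation $\mathrm{sep}_\lambda$ is cubic, although the exponent is less than two in each fixed dimension. The cubic rate occurs even for matrices whose pseudospectra are those of a normal matrix up to a constant factor in $\epsilon$.

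**MSC Classification Codes.** 47A15, 47A55, 15A18, 65F35

## 1 Introduction

Let $A\in\mathbb C^{n,n}$, and split its spectrum into two disjoint nonempty sets $S_1$ and $S_2$. The $r$ eigenvalues in $S_1$ determine a spectral projector $P$, whose range is an invariant subspace $\mathcal X_1$. If $[Q,Q_\perp]$ is unitary and $Q$ spans $\mathcal X_1$, then
$$[Q,Q_\perp]^*A[Q,Q_\perp]=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix}.$$
When only $\widetilde A=A+\Delta A$ is observed, one estimates $\mathcal X_1$ by the corresponding invariant subspace $\widetilde{\mathcal X}_1$ of $\widetilde A$. We study how large the $\sin\Theta$ distance between the two subspaces can be.

### 1.1 Motivation

For Hermitian and normal matrices, the sensitivity of $\mathcal X_1$ has the order of $1/\delta_1$, where $\delta_1=\mathrm{dist}(S_1,S_2)$ is the eigengap [6, 7]. For general matrices, Stewart [21] showed that the condition number of $\mathcal X_1$ is the reciprocal of
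$$\mathrm{sep}=\mathrm{sep}(A_1,A_2)=\min_{\|Y\|=1}\|YA_1-A_2Y\|.$$
This quantity is hard to interpret, so one looks for bounds in terms of a gap. The classical bounds involve the condition numbers $\kappa_2(X_1)$ and $\kappa_2(V_2)$ of the right eigenvectors for $S_1$ and the left eigenvectors for $S_2$. For diagonalizable matrices, Lyu and Wang [16] removed the first of these:
$$\|\sin\Theta(\mathcal X_1,\widetilde{\mathcal X}_1)\|\le\frac{\kappa_2(V_2)\|\Delta A\|_F}{a}\Big(1+\frac a{\delta_\lambda}\Big)^r. \tag{1.1}$$
Here $a$ is of the order of $\|A\|+\|\Delta A\|$, and $\delta_\lambda$ is the distance from the perturbed $S_1$ to $S_2$. Their examples show that neither $\kappa_2(V_2)$ nor the power $r$ can be dropped.

The hypothesis behind (1.1) is that the gap is still open after the perturbation. This suggests measuring the gap by how hard it is to close. Let $d$ be the level at which a component of the pseudospectrum first joins $S_1$ to $S_2$. Following Demmel [8, 9], we call $d$ the *dissociation*. By the work of Alam and Bora [1] (see also [2]), it is the distance to ill-posedness: the size of the perturbations needed to make the two groups of eigenvalues meet. For a block diagonal matrix it equals
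$$\mathrm{sep}_\lambda(A_1,A_2)=\min_z\max\{\sigma_{\min}(zI-A_1),\sigma_{\min}(zI-A_2)\},$$
which is Demmel's variant of a quantity introduced by Varah [23]. See [18] for its computation and [15] for its use in perturbation bounds. Our question is the following.

*How ill-conditioned can an invariant subspace be at a given distance from ill-posedness?*

The comparison of $\mathrm{sep}$ with $\mathrm{sep}_\lambda$ goes back to [23, 8]. One has $\mathrm{sep}\le2\,\mathrm{sep}_\lambda$, and Jordan blocks show that $\mathrm{sep}$ can be much smaller.

**Example 1.1.** Let $J$ be the nilpotent Jordan block of order $m$, and let $A=J\oplus(J+2tI)$ with $0<t\le1/2$. Then $t^m/2\le d\le t^m$, while
$$1/\mathrm{sep}\ge\binom{2m-2}{m-1}(2t)^{1-2m}$$
(see Section 4.2). For fixed $m$, the condition number therefore grows at least like $d^{-2+1/m}$.

The example suggests a quadratic law. So does Rosenblum's contour integral [19], which bounds $1/\mathrm{sep}$ by $d^{-2}$ times the length of a suitable pseudospectral contour. But that length is not controlled, and the question is whether a long contour can really contribute.

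There is a parallel question for $\|P\|$. Wilkinson [24] showed that a simple eigenvalue satisfies $d\le\|A\|/\sqrt{\|P\|^2-1}$. Kahan [14] treated clusters, with a bound that decays like $\|P\|^{-1/r}$.

### 1.2 Contribution

Let $m=\min\{r,n-r\}$ and $\nu=\min\{\sqrt m,1/\epsilon\}$. Take suprema over all $A\in\mathbb C^{n,n}$ with $\|A\|\le1$ and all splittings of sizes $r$, $n-r$ with $d\ge\epsilon$. We prove that
$$\sup\|P\|\asymp\frac\nu\epsilon,\qquad \sup\frac1{\mathrm{sep}}\asymp\frac\nu{\epsilon^2},\qquad \sup_{A,\ \|\Delta A\|\le\eta}\|\sin\Theta\|\asymp\min\Big\{1,\frac{\nu\eta}{\epsilon^2}\Big\} \tag{1.2}$$
for $0<\eta\le\epsilon/2$, with absolute constants. The upper bounds hold for all $m$ and $\epsilon$. The lower bounds hold when $\epsilon$ is below an absolute constant and $m\ge2\log_2(1/\epsilon)$. For fixed $m$, the optimal power of $1/\epsilon$ in the bound for $1/\mathrm{sep}$ is $2-1/m$.

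Thus both eigenvector condition numbers, and the dimension as well, can be removed once the eigengap is replaced by $d$. The exact price is the exponent $3$, and no dimension-free quadratic law holds. Likewise, Kahan's exponent $1/r$ can be replaced by $1$ at the cost of a factor $\sqrt m$, or by $1/2$ with an absolute constant. To our knowledge, the optimal orders in (1.2) were not known.

The upper bounds combine the contour integral with the classical length–area method [10]. The main work lies in the lower bounds. We construct matrices with eigenvalues on a two-dimensional grid for which every part of a very long contour contributes with the same sign. One ingredient is Babenko's conditional basis [3], which was used for other extremal matrix problems in [17, 20].

Section 2 fixes the notation. Section 3 contains the results and their proofs, and two auxiliary arguments are given in the appendix.

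## 2 Notation & Assumptions

We write $\|\cdot\|$ for the spectral norm, $S(Z)$ for the spectrum of $Z$, $e_j$ for the canonical basis vectors, and $|U|$ for the area of a planar set. We abbreviate $zI-Z$ to $z-Z$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Fix a unitarily invariant norm $\|\cdot\|_{\rm ui}$ that agrees with $\|\cdot\|$ on matrices of rank one. The quantity $\mathrm{sep}$ may be defined using any such norm, and none of our constants depends on the choice.

The open pseudospectrum is
$$\Omega_t(A)=\{z\in\mathbb C:\sigma_{\min}(z-A)<t\}.$$
Each of its components contains an eigenvalue [22].

**Assumption 1 [Splitting].** $S(A)$ is the disjoint union of nonempty sets $S_1$ and $S_2$, containing $r$ and $n-r$ eigenvalues counted with algebraic multiplicity. We put $m=\min\{r,n-r\}$. The matrix need not be diagonalizable.

The dissociation $d>0$ is the largest $t$ such that no component of $\Omega_t(A)$ meets both $S_1$ and $S_2$. Let $U_i$ be the union of the components of $\Omega_d(A)$ that meet $S_i$. Then $U_1$ and $U_2$ are disjoint, their union is $\Omega_d(A)$, and $\sigma_{\min}(z-A)=d$ on their boundaries.

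Define $\rho$ by $\pi\rho^2=|\Omega_d(A)|$. Since
$$|z|-\|A\|\le\sigma_{\min}(z-A)\le\mathrm{dist}(z,S(A)),$$
we have
$$d\le\delta_1/2\le\|A\|,\qquad \rho\le\|A\|+d\le2\|A\|. \tag{2.1}$$
If $A=A_1\oplus A_2$, then $\Omega_t(A)=\Omega_t(A_1)\cup\Omega_t(A_2)$, and hence $d=\mathrm{sep}_\lambda(A_1,A_2)$.

**Assumption 2 [Perturbation].** $\eta:=\|\Delta A\|<d$.

The eigenvalues of $A+t\Delta A$ then stay in $\Omega_d(A)$ for $0\le t\le1$. By continuity, exactly $r$ eigenvalues of $\widetilde A$ lie in $U_1$, and they define $\widetilde{\mathcal X}_1$. Let $\widetilde Q$ be an orthonormal basis of this subspace, and let $\widetilde A_1=\widetilde Q^*\widetilde A\widetilde Q$. As usual,
$$\|\sin\Theta(\mathcal X_1,\widetilde{\mathcal X}_1)\|_{\rm ui}=\|Q_\perp^*\widetilde Q\|_{\rm ui}.$$

## 3 Main results

**Theorem 3.1.** *Under Assumption 1, let $\mu=\min\{\sqrt m,\rho/d\}$. Then*
$$\|P\|\le\frac{\mu\rho}{d},\qquad\frac1{\mathrm{sep}(A_1,A_2)}\le\frac{\mu\rho}{d^2}. \tag{3.1}$$
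*If Assumption 2 also holds, then*
$$\|\sin\Theta(\mathcal X_1,\widetilde{\mathcal X}_1)\|_{\rm ui}\le\frac{\mu\rho\,\|\Delta A\|_{\rm ui}}{d\,(d-\|\Delta A\|)}. \tag{3.2}$$

Together with (2.1), this gives the upper bounds in (1.2). It also gives the following extension of Wilkinson's bound to clusters:
$$d\le2\|A\|\min\big\{\sqrt m\,\|P\|^{-1},\ \|P\|^{-1/2}\big\}.$$

**Remark 3.2.** Since $\Omega_{d-\eta}(\widetilde A)\subseteq\Omega_d(A)$, a perturbation of norm $\eta$ lowers $d$ by at most $\eta$. The dissociation can therefore be certified from noisy data. In particular, (3.2) remains bounded as $A$ approaches a Jordan form in which $S_1$ and $S_2$ stay apart. The bound is designed for the worst case at a given $d$, and for an individual matrix (1.1) or the Davis–Kahan bound may be smaller.

Applying the theorem to $A_1\oplus A_2$ gives the following comparison.

**Corollary 3.3.** *Let $A_1$ and $A_2$ have norm at most $1$ and disjoint spectra, and let $m$ be the smaller of their orders. Then*
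$$\mathrm{sep}(A_1,A_2)\ge\frac14\max\Big\{\frac{\mathrm{sep}_\lambda(A_1,A_2)^2}{\sqrt m},\ \mathrm{sep}_\lambda(A_1,A_2)^3\Big\}.$$

The same method bounds the conditioning of the whole eigensystem. Suppose $A$ has $n\ge2$ simple eigenvalues, with projectors $P_1,\dots,P_n$. Let $w$ be the largest $t$ for which $\Omega_t(A)$ has $n$ components. This is the distance from $A$ to the defective matrices [2].

**Proposition 3.4.** *For $0<t\le w$ we have $\pi t^2\sum_j\|P_j\|^2\le|\Omega_t(A)|$. Consequently, $A$ has an eigenvector matrix $X$ with*
$$\kappa_2(X)\le\min\big\{\sqrt n\,(1+\|A\|/w),\ (1+\|A\|/w)^2\big\}.$$

The area inequality becomes an equality in the limit $t\to0$ [4]. It was proved with an additional factor $1/8$, for small $t$, in [13, Lemma 2.3].

### 3.1 Tightness of the bounds

#### The dependence on $d$ and $m$ is tight

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le c$, let $m=\min\{r,n-r\}\ge2\log_2(1/\epsilon)$, and put $\nu=\min\{\sqrt m,1/\epsilon\}$. There are diagonalizable matrices $A,A'\in\mathbb C^{n,n}$ of norm at most $1$, each having a splitting of sizes $r$, $n-r$ with $d\ge\epsilon$, such that:*

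1. *$A=A_1\oplus A_2$ and $1/\mathrm{sep}(A_1,A_2)\ge c\nu/\epsilon^2$.*
2. *For every $0<\eta<\epsilon$, some rank-one $\Delta A$ of norm $\eta$ leaves the eigenvalues of $A$ unchanged and gives*
$$\|\sin\Theta(\mathcal X_1,\widetilde{\mathcal X}_1)\|\ge c\min\{1,\nu\eta/\epsilon^2\}.$$
3. *The spectral projector of $A'$ satisfies $\|P\|\ge c\nu/\epsilon$.*

This completes (1.2). Taking $m\ge\epsilon^{-2}$ shows that the exponent $3$ in Corollary 3.3 cannot be lowered. For these matrices, the two groups of eigenvalues withstand all perturbations of norm below $\epsilon$. Yet a perturbation of norm $\epsilon^3$ turns $\mathcal X_1$ through an angle bounded away from zero.

#### Well-conditioned eigenvalues do not help

One might expect a better bound when the resolvent behaves like that of a normal matrix. This property is known not to force a well-conditioned eigenbasis [5]. The next theorem shows that it even permits the worst possible rates.

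**Theorem 3.6.** *There are absolute constants $K,c>0$ such that, for every even $N\ge2$, some matrix $A$ of order $n\le KN^2$ and norm at most $1$ has the following properties.*

1. *Its eigenvalues are simple and at mutual distance at least $c/N$, and*
$$\|(z-A)^{-1}\|\le\frac K{\mathrm{dist}(z,S(A))}\qquad\text{for all }z\notin S(A).$$
2. *For some splitting, $1/\mathrm{sep}\ge cN^3$.*
3. *Every eigenvector matrix $X$ has $\kappa_2(X)\ge cN^2$.*

By property 1, every eigenvalue has condition number at most $K$, and both $d$ and $w$ are at least $c/(2KN)$. Hence the cubic bound and the two bounds for $\kappa_2(X)$ in Proposition 3.4 are attained in order. A normal matrix with the same eigenvalues has $1/\mathrm{sep}=O(N)$ by [6].

#### A remark on small $m$

For $\|A\|\le1$, we show in Section 4.2 that
$$1/\mathrm{sep}\le3\sqrt m\;d^{-2+1/m}. \tag{3.3}$$
By Example 1.1, this exponent is optimal for each fixed $m$. We do not determine the best dependence of the constant on $m$ in the range $m<2\log_2(1/d)$.

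### 3.2 Proof of the upper bounds

We use Rosenblum's formula [19] in residue form. Suppose that $L$ and $M$ have disjoint spectra and $YL-MY=E$. Then
$$(z-M)^{-1}E(z-L)^{-1}=Y(z-L)^{-1}-(z-M)^{-1}Y. \tag{3.4}$$
The residues of the left side therefore sum to $Y$ over $S(L)$ and to $-Y$ over $S(M)$.

**Lemma 3.7.** *Let $U$ be a bounded open set with $|U|\le\pi\rho^2$. Let $f$ be a rational function with no poles on $\partial U$, and let $\Sigma$ be the sum of its residues in $U$.*

*(a) If $f$ has at most $p$ poles in $U$, counted with multiplicity, and $|f|\le B$ on $\partial U$, then $|\Sigma|\le\sqrt p\,\rho B$.*

*(b) If $s:\mathbb C\to[0,\infty)$ is $1$-Lipschitz, $s\ge\alpha>0$ on $\partial U$, and $s|f|\le B$ on $U$ away from the poles, then $|\Sigma|\le B\rho^2/\alpha^2$.*

*Proof.* We may assume that $f$ has a pole in $U$.

(a) For $t>B$, the set $\{z\in U:|f(z)|>t\}$ contains the poles in $U$ and has compact closure in $U$. For all but finitely many $t$, its boundary $\Gamma_t$ is a smooth cycle. Denoting its length by $\ell(t)$, we have $|\Sigma|\le t\,\ell(t)/(2\pi)$.

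By the argument principle, $f$ takes each value of modulus greater than $B$ at most $p$ times in $U$. Hence $\int_{\Gamma_t}|f'|\,|dz|\le2\pi tp$, and the Cauchy–Schwarz inequality gives
$$\ell(t)^2\le2\pi tp\int_{\Gamma_t}\frac{|dz|}{|f'|}.$$
The coarea formula now yields
$$\pi\rho^2\ge\int_B^\infty\frac{\ell(t)^2}{2\pi tp}\,dt\ge\frac{2\pi|\Sigma|^2}p\int_B^\infty\frac{dt}{t^3}=\frac{\pi|\Sigma|^2}{pB^2}.$$

(b) Let $0<\beta<\alpha$. Define
$$\varphi=\min\Big\{1,\frac{(\alpha^2-s^2)_+}{\alpha^2-\beta^2}\Big\}\quad\text{on }U,$$
and $\varphi=0$ elsewhere. This function is Lipschitz. It equals $1$ near the poles in $U$, because $s$ vanishes at these poles. Almost everywhere, $|\bar\partial\varphi|\le s/(\alpha^2-\beta^2)$ on $U$ and $\bar\partial\varphi=0$ outside $U$. By the Cauchy–Green formula,
$$\pi|\Sigma|=\Big|\iint_U f\,\bar\partial\varphi\,dx\,dy\Big|\le\frac{B|U|}{\alpha^2-\beta^2}.$$
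Let $\beta\to0$. ∎

*Proof of Theorem 3.1.* Put $s(z)=\sigma_{\min}(z-A)$. We have
$$(z-A_2)^{-1}=Q_\perp^*(z-A)^{-1}Q_\perp,\qquad(z-\widetilde A_1)^{-1}=\widetilde Q^*(z-\widetilde A)^{-1}\widetilde Q.$$
Thus $\|(z-A_2)^{-1}\|\le1/s(z)$, and $\|(z-\widetilde A_1)^{-1}\|\le1/(d-\eta)$ on $\partial U_1\cup\partial U_2$. The latter bound also holds throughout $U_2$ by the maximum principle, since $S(\widetilde A_1)\subset U_1$.

Suppose $Y\widetilde A_1-A_2Y=E$. Choose a linear functional $\xi$ of dual norm one with $\xi(Y)=\|Y\|_{\rm ui}$, and set
$$f(z)=\xi\big((z-A_2)^{-1}E(z-\widetilde A_1)^{-1}\big).$$
By Cramer's rule, $f$ has at most $r$ poles in $U_1$ and at most $n-r$ poles in $U_2$. By (3.4), its residues in either set sum to $\pm\|Y\|_{\rm ui}$.

On both boundaries, $|f|\le\|E\|_{\rm ui}/(d(d-\eta))$. On $U_2$, we have $s|f|\le\|E\|_{\rm ui}/(d-\eta)$. Apply Lemma 3.7(a) on $U_1$ and on $U_2$, and Lemma 3.7(b) on $U_2$ with $\alpha=d$. The smallest of the three resulting bounds is
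$$\|Y\|_{\rm ui}\le\frac{\mu\rho\,\|E\|_{\rm ui}}{d(d-\eta)}.$$
With $\Delta A=0$, this is the bound for $\mathrm{sep}$. In general, $Y=Q_\perp^*\widetilde Q$ solves the equation with $E=Q_\perp^*\Delta A\,\widetilde Q$, which proves (3.2).

Finally, the residues of $(z-A)^{-1}$ sum to $P$ in $U_1$ and to $I-P$ in $U_2$. Also $\|P\|=\|I-P\|$, as for every nontrivial projector in a Hilbert space. Apply Lemma 3.7 to $f(z)=y^*(z-A)^{-1}x$ for arbitrary unit vectors $x,y$. Since $s|f|\le1$, we obtain $\|P\|\le\mu\rho/d$. ∎

*Proof of Proposition 3.4.* Apply Lemma 3.7(a), with $p=1$ and $B=1/t$, to $y^*(z-A)^{-1}x$ on each component of $\Omega_t(A)$. The $j$th component then has area at least $\pi t^2\|P_j\|^2$. In particular, $\sum_j\|P_j\|^2\le(1+\|A\|/w)^2$.

Scale the eigenvectors so that the $j$th column of $X$ and the $j$th row of $X^{-1}$ both have norm $\|P_j\|^{1/2}$. Then
$$\kappa_2(X)\le\|X\|_F\|X^{-1}\|_F=\sum_j\|P_j\|.$$
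The two bounds follow from the Cauchy–Schwarz inequality and from $\|P_j\|\ge1$. ∎

### 3.3 Proof of the lower bounds

Fix an even $N\ge2$, and define
$$h=\frac1{8N},\qquad\mathcal G=\{p+iq:1\le p,q\le N\},\qquad s_{p+iq}=(-1)^{p+q},\qquad F(\zeta)=\sum_{g\in\mathcal G}\frac{s_g}{\zeta-g},$$
where $p$ and $q$ are integers. Note that $|hg|<0.18$ for $g\in\mathcal G$.

The alternating signs keep $F$ bounded away from its poles. In the product of $F$ with a slight translate of itself, however, the signs square to one, so the $N^2$ residues on $\mathcal G$ add up. Our task is to realize $F$ inside the resolvent of a bounded matrix without making that resolvent large.

**Lemma 3.8.** *There is an absolute constant $C_0$ such that $|F(\zeta)-s_g/(\zeta-g)|\le C_0$ whenever $g$ is a point of $\mathcal G$ nearest to $\zeta$. Moreover,*
$$\sum_{j\ge0}\Big|\sum_{g\in\mathcal G}s_g(hg)^j\Big|^2\le1.$$

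*Proof.* Partition $\mathcal G$ into the vertex sets of $N^2/4$ disjoint unit squares. If $\psi$ is holomorphic near such a square, its alternating sum over the four vertices is a mixed second difference. This sum has modulus at most $\max|\psi''|$ over the square.

A square at distance $t\ge1$ from $\zeta$ therefore contributes at most $2t^{-3}$ to $F(\zeta)$. These contributions have a bounded sum. Only a bounded number of points remain, and every point of $\mathcal G$ other than $g$ is at distance at least $1/2$ from $\zeta$. This proves the first claim.

With $\psi(\zeta)=(h\zeta)^j$, the same estimate gives
$$\Big|\sum_gs_g(hg)^j\Big|\le\frac{N^2}4\,h^2j^2\,4^{2-j}=\frac{j^2\,4^{-j}}{16},$$
and the second claim follows. ∎

The next lemma records properties of Babenko's basis. Its proof is in Section 4.1.

**Lemma 3.9.** *There is an $N$-dimensional Hilbert space with a basis $b_1,\dots,b_N$ and dual functionals $b'_1,\dots,b'_N$ such that:*

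*(a) the operator $b_p\mapsto a_pb_p$ has norm at most $\sqrt2\,\big(|a_1|+\sum_{p<N}|a_{p+1}-a_p|\big)$;*

*(b) for every interval $\mathcal I\subseteq\{1,\dots,N\}$,*
$$\Big\|\sum_{p\in\mathcal I}(-1)^pb_p\Big\|+\Big\|\sum_{p\in\mathcal I}b'_p\Big\|\le C(\#\mathcal I)^{1/4}.$$

The following proposition is the core of the construction.

**Proposition 3.10.** *There are a matrix $D$ of order $N^2$, with simple eigenvalues $hg$ for $g\in\mathcal G$, and vectors $u,v$ such that $\|D\|\le1$, $\|u\|\le\sqrt2$, $\|v\|\le1$, and*
$$v^*(z-D)^{-1}u=h^{-1}F(z/h), \tag{3.5}$$
$$\|(z-D)^{-1}\|\le C\max\{N,\ 1/\mathrm{dist}(z,h\mathcal G)\}. \tag{3.6}$$

*Proof.* **Step 1: a preliminary norm.** Let $\mathcal H$ be the orthogonal sum of $N$ copies of the space in Lemma 3.9, with norm $\|\cdot\|_0$. Write $b_{p+iq}$ for the $p$th basis vector of the $q$th copy. Define an operator, a vector and a linear functional by
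$$Db_g=hg\,b_g,\qquad u=\sum_gs_gb_g,\qquad v'=\sum_gb'_g.$$
With $R(z)=(z-D)^{-1}$, we have $v'R(z)u=h^{-1}F(z/h)$. Lemma 3.9(a) gives $\|D\|_0\le\sqrt2\,(0.18+1/8)<1$. We claim that, if $\mathrm{dist}(z,h\mathcal G)\ge h/4$, then
$$\|R(z)\|_0+\|R(z)u\|_0+\|v'R(z)\|_0+|v'R(z)u|\le CN. \tag{3.7}$$

The last term is bounded by Lemma 3.8. For the others, write $z/h=\alpha+i\beta$ with $\alpha,\beta$ real, and fix $q$. On the $q$th copy, $hR(z)$ is diagonal with entries $a_p=(z/h-p-iq)^{-1}$. Put $t_p=1+|p-\alpha|+|q-\beta|$. The distance condition gives
$$|a_p|\le C/t_p,\qquad|a_{p+1}-a_p|=|a_pa_{p+1}|\le C/t_p^2.$$
Thus $\|hR(z)\|_0\le C$ by Lemma 3.9(a).

Next let $x_p$ stand for either $(-1)^pb_p$ or $b'_p$, and let $p_0\in\{1,\dots,N\}$ be nearest to $\alpha$. By Lemma 3.9(b), the sum of the $x_j$ between $p_0$ and $p$ has norm at most $Ct_p^{1/4}$. Summation by parts on each side of $p_0$ gives
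$$\Big\|\sum_pa_px_p\Big\|\le C\Big(t_1^{-3/4}+t_N^{-3/4}+\sum_pt_p^{-7/4}\Big)\le C(1+|q-\beta|)^{-3/4}.$$
The squares of these bounds have a bounded sum over $q$. Since the copies are orthogonal, (3.7) follows.

**Step 2: a new norm.** The norms of $u$ and $v'$ still grow with $N$. We correct this by a renorming in the spirit of Holbrook [12]. Let $H^2$ be the Hardy space of the unit disk. For $x\in\mathcal H$, define
$$\|x\|_1^2=\inf\big\{\|x_0\|_0^2+\|\psi\|_{H^2}^2:\ x=x_0+\psi(D)u\big\},$$
$$|x|_2^2=\sum_{j\ge0}|v'D^jx|^2,\qquad\|x\|^2=\|x\|_1^2+|x|_2^2.$$
Here $\|\cdot\|_1$ is a quotient norm of the Hilbert space $\mathcal H\oplus H^2$, and $|\cdot|_2$ is a Hilbertian seminorm. So $\|\cdot\|$ is a Hilbert space norm.

Multiplication by the variable is an isometry of $H^2$, and $\|D\|_0\le1$. Hence $\|Dx\|_1\le\|x\|_1$. Also $|Dx|_2\le|x|_2$, so $\|D\|\le1$. Clearly $|v'x|\le\|x\|$. Taking $\psi=1$ gives $\|u\|_1\le1$, and Lemma 3.8 gives $|u|_2\le1$. Thus $\|u\|\le\sqrt2$.

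**Step 3: the resolvent in the new norm.** Let $|z|\le1/2$ and $\mathrm{dist}(z,h\mathcal G)\ge h/4$. For $\psi\in H^2$, put $\psi_z(\lambda)=(\psi(\lambda)-\psi(z))/(\lambda-z)$. Then $|\psi(z)|+\|\psi_z\|_{H^2}\le C\|\psi\|_{H^2}$. If $x=x_0+\psi(D)u$, then
$$R(z)x=\big(R(z)x_0+\psi(z)R(z)u\big)-\psi_z(D)u.$$
By the Cauchy–Schwarz inequality, $|v'\psi_z(D)u|\le\|\psi_z\|_{H^2}\,|u|_2$. Using (3.7) and taking the infimum over all decompositions of $x$, we obtain
$$\|R(z)x\|_1+|v'R(z)x|\le CN\|x\|_1.$$

The numbers $y_j=v'D^jR(z)x$ satisfy $y_{j+1}=zy_j-v'D^jx$. Since $|z|\le1/2$, it follows that
$$|R(z)x|_2=\|(y_j)\|_{\ell^2}\le2\big(|y_0|+|x|_2\big)\le CN\|x\|.$$
Thus $\|R(z)\|\le CN$ for these $z$.

The maximum principle extends this bound to $|z|\ge1/2$. Applied to $(z-hg)R(z)$ on the disk $|z-hg|\le h/4$, it also gives $\|R(z)\|\le C/|z-hg|$ there. This proves (3.6).

Finally, identify $\mathcal H$ with $\mathbb C^{N^2}$ through an orthonormal basis for the new norm, and write $v'=v^*$. ∎

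From now on, fix the absolute constant $\tau=1/(16(C_0+1)^2)$, and let $D'=D+\tau hI$. By Lemma 3.8,
$$s_gF(g-\tau)=-\frac1\tau+\theta_g,\qquad|\theta_g|\le C_0\le\frac1{16\tau},\qquad g\in\mathcal G. \tag{3.8}$$

*Proof of Theorem 3.6.* Let $W$ be the diagonal matrix whose entries are the points of $h(\mathbb Z+i\mathbb Z)\setminus h\mathcal G$ in the disk $|z|\le2$. Put
$$A=(D\oplus W)\oplus D',\qquad S_2=S(D').$$
Then $\|A\|\le2$ and $n\le CN^2$. The eigenvalues are simple and at mutual distance at least $\tau h$.

If $|z|\le2$, then $\mathrm{dist}(z,S(A))\le2h$. So (3.6) and the normality of $W$ give the resolvent bound in property 1. If $|z|\ge2$, the resolvents of $D$ and $D'$ have norm at most $4/|z|$. The bound follows again, because $0\in S(A)$.

Let $YD-D'Y=uv^*$. By (3.4), (3.5) and (3.8),
$$|v^*Yu|=\Big|h^{-1}\sum_gs_gF(g-\tau)\Big|\ge8N^3.$$
Extending $Y$ by zero columns shows that $1/\mathrm{sep}\ge4N^3$.

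The spectral projector $P_+$ of $D$ for $\{hg:s_g=1\}$ satisfies $v^*P_+u=N^2/2$ by (3.5). Every spectral projector of $A$ has norm at most $\kappa_2(X)$, so $\kappa_2(X)\ge N^2/(2\sqrt2)$. Replacing $A$ by $A/2$ completes the proof. ∎

For Theorem 3.5 we must be able to decrease $d$ while keeping $N$ fixed. We do this by attaching a weighted cyclic shift. Its resolvent is large and nearly constant on the region occupied by the grid.

*Proof of Theorem 3.5.* **Step 1: the matrices.** Let $k\ge2$ and $\gamma=2^{-k}$. Define $Z_\pm\in\mathbb C^{k,k}$ by $Z_\pm e_j=e_{j+1}$ for $j<k$ and $Z_\pm e_k=\pm\gamma e_1$. Then $Z_\pm^k=\pm\gamma I$, and
$$(z-Z_\pm)^{-1}=\frac1{z^k\mp\gamma}\sum_{j=0}^{k-1}z^{k-1-j}Z_\pm^j.$$
Therefore $\|(z-Z_\pm)^{-1}\|\le8/\gamma$ whenever $|z^k\mp\gamma|\ge\gamma/2$. For $|z|\le3/4$ this follows directly from the formula. For larger $z$ it follows from the maximum principle, since the condition holds on the circle $|z|=3/4$.

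Set
$$L=\begin{pmatrix}D&ue_k^*\\0&Z_+\end{pmatrix},\qquad M=\begin{pmatrix}D'&ue_k^*\\0&Z_-\end{pmatrix},\qquad x=\begin{pmatrix}0\\e_1\end{pmatrix},\qquad y=\begin{pmatrix}v\\0\end{pmatrix}.$$
Both matrices have order $N^2+k$ and norm at most $3$. Their eigenvalues are simple, and their spectra are disjoint. Block inversion gives
$$f_L(z):=y^*(z-L)^{-1}x=\frac{F(z/h)}{h(z^k-\gamma)},\qquad f_M(z):=y^*(z-M)^{-1}x=\frac{F(z/h-\tau)}{h(z^k+\gamma)}.$$

**Step 2: the dissociation.** By (3.6) and block inversion,
$$\|(z-L)^{-1}\|\le CN/\gamma\quad\text{if}\quad\mathrm{dist}(z,h\mathcal G)\ge\tau h/2\ \text{ and }\ |z^k-\gamma|\ge\gamma/2. \tag{3.9}$$
The same bound holds for $M$, with $h(\mathcal G+\tau)$ and $z^k+\gamma$ in the two conditions.

Every $z$ satisfies the conditions for at least one of the two matrices:

- If $|z|\le1/4$, both conditions on $z^k$ hold. At least one distance condition holds, because the grids are $\tau h$ apart.
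- If $|z|>1/4$, both distance conditions hold. At least one of $|z^k\pm\gamma|$ is at least $\gamma$.

Hence $L\oplus M$, with $S_1=S(L)$, has $d=\mathrm{sep}_\lambda(L,M)\ge c\gamma/N$.

**Step 3: the Sylvester equation.** Let $YL-MY=xy^*$. By (3.4), $y^*Yx$ is the sum over $S(L)$ of the residues of
$$f_M(z)f_L(z)=\frac{F(z/h)F(z/h-\tau)}{h^2(z^{2k}-\gamma^2)}.$$
By (3.8), the residue at $hg$ equals
$$\frac{8N}{\gamma^2}\cdot\frac{1/\tau-\theta_g}{1-(2hg)^{2k}}.$$
Since $|2hg|^{2k}<0.02$, its real part is at least $4N/(\tau\gamma^2)$.

The other $k$ points of $S(L)$ lie on the circle $|z|=1/2$. There both factors $F$ have modulus at most $C_0+1$, and the derivative of $z^{2k}-\gamma^2$ has modulus $4k\gamma^2$. These residues therefore have total modulus at most
$$\frac{16(C_0+1)^2N^2}{\gamma^2}=\frac{N^2}{\tau\gamma^2}.$$
Summing all residues gives
$$\|Y\|\ge|y^*Yx|\ge\frac{4N^3-N^2}{\tau\gamma^2}\ge\frac{N^3}{\gamma^2}. \tag{3.10}$$

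**Step 4: the projector.** Consider $L$ alone, with $S_1=\{hg:s_g=1\}$. The circles of radius $h/4$ about these points separate them from the other eigenvalues, and (3.9) applies on each circle. So again $d\ge c\gamma/N$. Since $\mathrm{Re}\,(1-t)^{-1}\ge1/2$ for $|t|<1$, the residues of $f_L$ give
$$\|P\|\ge|y^*Px|=\frac1\gamma\Big|\sum_{s_g=1}\frac1{1-(2hg)^k}\Big|\ge\frac{N^2}{4\gamma}. \tag{3.11}$$

**Step 5: the parameters.** Divide $L$ and $M$ by $3$. The bounds (3.10) and (3.11) remain valid. Both splittings now have $d\ge\gamma/(C_1N)$, for an absolute constant $C_1\ge1$.

Let $N$ be the largest even integer not exceeding $\min\{\sqrt{m/2},\,1/(4C_1\epsilon)\}$. If $\epsilon$ is small enough, then $N\ge2$ and $N\ge c\nu$. Let $k$ be the largest integer with $2^{-k}\ge C_1N\epsilon$. Then
$$2\le k\le\log_2(1/\epsilon)\le m/2,\qquad C_1N\epsilon\le\gamma<2C_1N\epsilon.$$
It follows that $N^2+k\le m$ and $d\ge\epsilon$. Moreover,
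$$N^3/\gamma^2\ge c\nu/\epsilon^2,\qquad N^2/\gamma\ge c\nu/\epsilon.$$

To reach the sizes $r$ and $n-r$, append $1\times1$ diagonal blocks that repeat an eigenvalue of the appropriate group. This changes neither the norm nor the pseudospectra, and it preserves diagonalizability. The solution $Y$ is extended by zeros, and $\|P\|$ does not decrease. Let $A$ and $A'$ be the matrices obtained in this way from $L\oplus M$ and $L$. They satisfy assertions 1 and 3.

**Step 6: finite perturbations.** We have found a rank-one $E$ with $\|E\|=1$ for which the solution of $YA_1-A_2Y=E$ satisfies $\|Y\|\ge c\nu/\epsilon^2$. Put
$$\widetilde A=\begin{pmatrix}A_1&0\\\eta E&A_2\end{pmatrix}.\qquad\text{Then}\qquad\widetilde A\begin{pmatrix}I\\\eta Y\end{pmatrix}=\begin{pmatrix}I\\\eta Y\end{pmatrix}A_1.$$
The eigenvalues are unchanged, and $\widetilde{\mathcal X}_1$ is the graph of $\eta Y$. Therefore
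$$\|\sin\Theta(\mathcal X_1,\widetilde{\mathcal X}_1)\|=\frac{\eta\|Y\|}{\sqrt{1+\eta^2\|Y\|^2}}\ge\frac{\min\{1,\eta\|Y\|\}}{\sqrt2},$$
which proves assertion 2. ∎

## 4 Appendix

### 4.1 Proof of Lemma 3.9

Let $\omega(\theta)=|\cot(\theta/2)|^{1/2}$, and take $b_p=e^{ip\theta}$ in $L^2(\omega\,d\theta/2\pi)$. All integrals below are over $[-\pi,\pi]$ with respect to $d\theta/2\pi$.

(a) We follow the argument of Helson and Szegő [11]. The function $\Phi(z)=((1+z)/(1-z))^{1/2}$ belongs to $H^1$ and has boundary values $\omega e^{\pm i\pi/4}$. Thus $|\omega-\Phi/\sqrt2|=\omega/\sqrt2$ on the circle.

Let $\varphi$ be a combination of the $b_j$ with $j\ge p$, and let $\psi$ be a combination of those with $j<p$. Then $\int\varphi\bar\psi\,\Phi=0$, and so
$$|\langle\varphi,\psi\rangle|=\Big|\int\varphi\bar\psi\,(\omega-\Phi/\sqrt2)\Big|\le\frac{\|\varphi\|\|\psi\|}{\sqrt2}.$$
It follows that $\|\varphi+\psi\|^2\ge\|\varphi\|^2/2$. Hence the coordinate projection $T_p$ onto the indices $j\ge p$ has norm at most $\sqrt2$. The operator in (a) equals $a_1I+\sum_{p<N}(a_{p+1}-a_p)T_{p+1}$, which gives the bound.

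(b) Let $G(\theta)=\sum_{p\in\mathcal I}e^{ip\theta}$ and $\ell=\#\mathcal I$. Since $\omega(\theta+\pi)=1/\omega(\theta)$,
$$\Big\|\sum_{p\in\mathcal I}(-1)^pb_p\Big\|^2=\int\frac{|G|^2}\omega.$$
The functional $\sum_{p\in\mathcal I}b'_p$ is $\varphi\mapsto\int\varphi\bar G$. By the Cauchy–Schwarz inequality, its squared norm is at most the same integral. Finally, $|G(\theta)|\le\min\{\ell,\pi/|\theta|\}$, so
$$\int\frac{|G|^2}\omega\le\int\min\{\ell,\pi/|\theta|\}^2\,|\tan(\theta/2)|^{1/2}\le C\ell^{1/2}.\qquad∎$$

### 4.2 Derivation of (3.3) and Example 1.1

Suppose $m=r$; the other case is symmetric. Put $U=\Omega_d(A_1)$. This set lies in $\Omega_d(A)$, and each of its components meets $S_1$, so $U\subseteq U_1$. By the maximum principle, $\|(z-A_2)^{-1}\|\le1/d$ on $\overline{U_1}$. Also $\|(z-A_1)^{-1}\|=1/d$ on $\partial U$.

For $z\in U$ we have $\|z-A_1\|\le3$, and hence $|\det(z-A_1)|\le3^{m-1}d$. Pólya's area theorem (see [25, Chapter 5]) states that $|\{|p|\le t^m\}|\le\pi t^2$ for every monic polynomial $p$ of degree $m$. Thus $|U|\le\pi(3d^{1/m})^2$. Lemma 3.7(a), applied on $U$ as in the proof of Theorem 3.1, now gives (3.3).

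In Example 1.1, take $J$ upper triangular, so that $e_1^*(z-J)^{-1}e_m=z^{-m}$. Evaluating both resolvents at $z=t$ gives $d\le t^m$. Every $z$ is at distance at least $t$ from $0$ or from $2t$. So one of the two resolvents has norm at most $\sum_{j=1}^mt^{-j}\le2t^{-m}$, and $d\ge t^m/2$.

Finally, if $YJ-(J+2tI)Y=e_me_1^*$, then (3.4) gives
$$|e_1^*Ye_m|=\big|\operatorname{Res}_{z=0}\,z^{-m}(z-2t)^{-m}\big|=\binom{2m-2}{m-1}(2t)^{1-2m}.$$
Dividing $A$ by $2$ makes its norm at most $1$ and affects only the constants.
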